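# The sharp worst-case rate of the forward-backward algorithm in Gaussian compressed sensing, and an inertial algorithm that matches it with half the measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point of a closed convex set $\Omega\subset\mathbb R^N$ is to be recovered from $M$ Gaussian measurements. Let $\delta$ be the statistical dimension of the tangent cone at that point, and let $M\to\infty$ with $\delta/M\to q\in(0,1)$. For every constant step size, we find in closed form the linear rate of the forward-backward algorithm, in the worst case over $N$, $\Omega$, and the starting point. The best rate is $2\sqrt{q(1-q)}$ if $q<1/2$, and no step size gives a worst-case rate below one if $q\ge1/2$. We then show that, with high probability, an inertial variant converges from every point of $\Omega$, up to the noise level, with rate at most $\sqrt{q(2-q)}+o(1)$. This is the rate for which the forward-backward algorithm needs twice as many measurements. The factor two between the thresholds persists for the $\ell_1$-ball when the proportion of nonzero entries tends to zero. The main tool is a Gordon inequality, with sharp leading constant, for tuples of vectors of fixed length.

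**Keywords:** Inclusion problems, inertial method, signal recovery, convergence rate, Gaussian comparison.

## 1 Introduction

This paper concerns the speed of splitting algorithms for the monotone inclusion problem

$$\text{find } x^*\in\mathbb R^N \text{ such that } 0\in(A+B)x^*, \tag{1.1}$$

in the case that arises in signal recovery.

**Example 1.1** A signal $x$ lies in a known closed convex set $\Omega$ and is observed through $y=Cx+\varepsilon$, where $C\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries. Least squares over $\Omega$ is problem (1.1) with $At=C^{\top}(Ct-y)$ and with $B$ the normal cone operator of $\Omega$. Put

$$K=\overline{\operatorname{cone}}(\Omega-x),\qquad \delta=\mathbb E\|P_Kg\|^2,\qquad g\sim\mathcal N(0,I_N),$$

where $P_K$ is the metric projection. Noiseless recovery has a phase transition at $M\approx\delta$ [1, 2]. In compressed sensing, $x$ has $k$ nonzero entries, $\Omega=\{t:\|t\|_1\le\|x\|_1\}$, and by [1, 2]

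$$\delta\le 2k\log(N/k)+O(k). \tag{1.2}$$

Tan and Qin [3] applied the following algorithm to this example, with adaptive step sizes $\psi_n$ and with the rows of $C$ orthonormalized.

> **Tan and Qin's relaxed inertial forward-backward-forward algorithm [3]**
> $$d_n=t_n+\gamma(t_n-t_{n-1}),\qquad g_n=P_\Omega(d_n-\psi_nAd_n),$$
> $$t_{n+1}=(1-\sigma)d_n+\sigma\big(g_n-\psi_n(Ag_n-Ad_n)\big).$$

Their experiments favor inertial methods, and the results improve as the signal becomes sparser. Their linear convergence theorem assumes that $B$ is strongly monotone, which fails in Example 1.1. Two questions remain. How does the rate depend on $\delta$ and $M$? How much can inertia provably gain?

Since $N$ may be much larger than $M$, we ask for rates that do not deteriorate as $N$ grows. With constant parameters, the algorithm above has no such rate (Remark 4.3). Our baseline is therefore the forward-backward (FB) algorithm, also called the projected gradient or CQ algorithm [4]:

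$$t_{n+1}=P_\Omega(t_n-\psi At_n),\qquad t_0\in\Omega. \tag{1.3}$$

Agarwal, Negahban, and Wainwright [5] proved its linear convergence, up to the statistical error, under restricted curvature conditions. The sharpest global results that we know for general convex sets are those of Oymak, Recht, and Soltanolkotabi [6, Section 2.1]. Up to lower-order terms, they are as follows.

- The step $\psi=1$ gives a rate independent of $N$ if $M>6.85\,\delta$. Their experiments indicate a threshold near $5.8\,\delta$.
- A tuned step gives a rate independent of $N$ if $M>4\delta$.
- For all $M>\delta$, a step of order $M/N$ gives the rate $1-0.3(\sqrt M-\sqrt\delta)^2/(M+N)$.

We determine the exact answer. For $q=\delta/M<1$, the asymptotic worst-case rate of (1.3) is

$$R(\psi,q)=\begin{cases}\dfrac{1-\psi+\psi q}{\sqrt{1-\psi}},&\text{if }\psi<1\text{ and }1-\psi+\psi q\le2\sqrt{q(1-\psi)},\\[2mm] \max\{1-\psi(1-\sqrt q)^2,\ \psi(1+\sqrt q)^2-1\},&\text{otherwise}\end{cases} \tag{1.4}$$

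(Theorem 3.6). The second expression is the classical rate on a subspace. The first shows that other cones can be strictly worse. The constants $6.85$ and $4$ become $3+2\sqrt2\approx5.83$ and $2$, and neither can be lowered.

We then prove that an inertial variant has rate at most $\sqrt{q(2-q)}+o(1)$ for every fixed $q<1$ (Theorem 3.8). Thus it converges at a speed independent of $N$ throughout the recovery region. Moreover,

$$\sqrt{q(2-q)}=\min_{\psi>0}R(\psi,q/2).$$

In this worst-case sense, inertia is worth at least a doubling of the data.

The inertial variant is a projected form of Polyak's heavy ball method [7]. It can also be read as approximate message passing (AMP) [8] with a frozen memory coefficient and a shortened step. A gap between tuned iterative thresholding and $\ell_1$-minimization was observed numerically in [9], and AMP was designed to close it. For convex sets, state evolution gives AMP the better factor $\sqrt q$ per step [10]. That result concerns a fixed number of iterations, a start independent of $C$, and $N$ proportional to $M$. Our bounds hold for all iterations, all starts in $\Omega$, and all $N$.

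Our proofs need Gordon's inequality [11] for several vectors at once, without loss in the constant (Theorem 3.2). The usual Gaussian comparison fails here, because the matrix of inner products between two tuples need not be symmetric. We remove this obstacle with ideas from spin glass theory: the Ghirlanda–Guerra identities and the argument behind Talagrand's positivity principle (see [12]), Panchenko's discovery that such identities force matrix overlaps to be symmetric [13], and Mourrat's way of obtaining them at a maximum point [14]. The parts we need are proved below. Montanari and Zhou [15] derived a related Wasserstein bound for one-dimensional projections from Gordon's inequality.

Section 2 collects the tools. Section 3 proves the comparison inequality and the two rate theorems. Section 4 treats sparse signals, and Section 5 concludes.

## 2 Preliminaries

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm.

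**Definition 2.1** For matrices $X,Y$ with $\ell$ columns and any numbers of rows, let

$$\mathsf b(Y,X)=\min_{U\in O(\ell)}\|(Y^\top Y)^{1/2}-U(X^\top X)^{1/2}\|.$$

This is the Bures–Wasserstein distance between the two Gram matrices [16]. It satisfies the triangle inequality, and $\mathsf b(Y,X)\le\|Y-X\|$ when the sizes agree. If $Y$ has $M\ge\ell$ rows, its polar decomposition gives $X'\in\mathbb R^{M\times\ell}$ with $X'^\top X'=X^\top X$ and $\|Y-X'\|=\mathsf b(Y,X)$.

**Definition 2.2** The *width* of a compact set $\mathcal T\subset\mathbb R^{N\times\ell}$ is

$$w(\mathcal T)=\mathbb E\max_{X\in\mathcal T}\|H^\top X\|,$$

where $H\in\mathbb R^{N\times\ell}$ is standard Gaussian.

**Lemma 2.3** [11, 17, 18] *Let $g\in\mathbb R^N$ and $H\in\mathbb R^{m\times N}$ be standard Gaussian.*

1. *If $F$ is 1-Lipschitz, then $\operatorname{Var}F(g)\le1$ and $\mathbb P(F(g)>\mathbb EF(g)+u)\le e^{-u^2/2}$ for $u\ge0$. The mean of the maximum of $n$ such functions exceeds their largest mean by at most $\sqrt{2\log n}$.*
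2. *There is an absolute constant $c_0$ such that, for bounded $T\subset\mathbb R^N$,*
$$\mathbb E\sup_{z\in T}\big|\|Hz\|-\sqrt m\|z\|\big|\le c_0\,\mathbb E\sup_{z\in T}|\langle g,z\rangle|.$$
*If $T$ consists of unit vectors, then $\mathbb E\sup_T\|Hz\|\le\sqrt m+\mathbb E\sup_T\langle g,z\rangle$.*
3. *If $m\le N$, all singular values of $H$ are within $\sqrt m+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.*
4. *If $Y_s$ is a centered Gaussian vector whose covariance $\Gamma(s)$ is affine in $s$, and $F$ is smooth with bounded first and second derivatives, then $\frac{d}{ds}\mathbb EF(Y_s)=\frac12\langle\Gamma',\mathbb E\nabla^2F(Y_s)\rangle$.*

The next lemma is the Lasry–Lions regularization followed by mollification.

**Lemma 2.4** [19] *For every $\eta>0$ there is $L\ge1$, independent of the dimension, with the following property. Every 1-Lipschitz function on a Euclidean space is uniformly within $\eta$ of a smooth 1-Lipschitz function whose gradient is $L$-Lipschitz and whose derivatives of each positive order are bounded.*

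**Lemma 2.5** *For every $\ell$ and $\zeta>0$ there is $n_0\ge2$, independent of $N$, such that among any $n_0$ matrices in the unit ball of $\mathbb R^{N\times\ell}$ there are two, $X$ and $X'$, with $\|X^\top X'-X'^\top X\|<\zeta$.*

*Proof* Suppose that there are arbitrarily long counterexamples. A diagonal limit of their Gram matrices is an infinite positive semidefinite array. It is the Gram array of a bounded sequence $X^1,X^2,\dots$ of $\ell$-tuples in a Hilbert space, and $\|(X^i)^\top X^j-(X^j)^\top X^i\|\ge\zeta$ for $i\ne j$. Pass to a weakly convergent subsequence. Letting $j\to\infty$ and then $i\to\infty$ gives $0\ge\zeta$, a contradiction. ∎

## 3 Main results

Throughout this section, $C$ is the Gaussian matrix of Example 1.1. The upper bounds on the rates use the following conditions.

**(C1)** The closed convex set $\Omega$ and the point $x\in\Omega$ are nonrandom, and $\Omega\ne\{x\}$.

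**(C2)** The numbers $0<\eta<q<1$ satisfy $\delta\le(q-\eta)M$.

### 3.1 A Gordon inequality for tuples

**Proposition 3.1** *Let $\ell\in\mathbb N$ and $\Lambda,\eta>0$, and let $M\ge M_0(\ell,\Lambda,\eta)$. Let $\mathcal T\subset\mathbb R^{N\times\ell}$ consist of at most $e^{\Lambda M}$ matrices with the same Gram matrix $Q$, where $\operatorname{tr}Q\le1$. Then, for every $X_0\in\mathcal T$ and every 1-Lipschitz $f:\mathbb R^{M\times\ell}\to\mathbb R$,*

$$\mathbb E\max_{X\in\mathcal T}f(CX)\le\mathbb Ef(CX_0)+\frac{w(\mathcal T)}{\sqrt M}+\eta.$$

*Proof* All implied constants depend only on $\ell,\Lambda,\eta$.

*Step 1. Parameters.* At a cost of $\eta/2$, we may assume that $f$ has the regularity in Lemma 2.4. The matrix $D(Y)=\nabla f(Y)^\top\nabla f(Y)$ is then positive semidefinite, has trace at most one, and is $2L$-Lipschitz in $Y$.

Put $\omega=w(\mathcal T)/\sqrt M$. We may assume $Q\neq0$, so that $\omega>0$. Lemma 2.3(1) gives $\omega\le\bar\omega:=\sqrt\ell+\sqrt{2\Lambda}$. Fix $\beta\ge1$ with $(\Lambda+2\ell\bar\omega+3)/\beta\le\eta/2$, and set

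$$\lambda=\frac{\omega}{2\beta},\qquad \mu=\frac{\beta\omega}2+2\ell\omega+2,\qquad \zeta=\frac1{(\beta+1)^2},\qquad \zeta_n=\zeta\Big(1+\frac1n\Big).$$

Take $n_0$ from Lemma 2.5. For $\Theta$ in the unit ball of $\mathbb R^{\ell\times\ell}$, write $a(\Theta)=\|\Theta-\Theta^\top\|$. For $1\le n<n_0$, let $\vartheta_n(\Theta)\in[0,1]$ be a continuous function of $a(\Theta)$ that equals one for $a\le\zeta_{n+1}$ and zero for $a\ge\zeta_n$.

Consider the functions $\kappa_\xi(\Theta)=\langle\xi,\Theta^{\otimes r}\xi\rangle$, where $r\ge0$ and $\xi\in(\mathbb R^\ell)^{\otimes r}$. By polarization, they span all polynomials that are invariant under transposition. By the Weierstrass theorem, we can choose finitely many of them, $\kappa_1,\dots,\kappa_m$, whose span approximates every $\vartheta_n$ uniformly within $\zeta^{n_0}/(4n_0^2)$. Rescale them so that $|\kappa_j|\le1/(2m)$. Since

$$\kappa_\xi(X^\top X')=\langle X^{\otimes r}\xi,X'^{\otimes r}\xi\rangle,$$

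there are centered Gaussian processes $g_j$ on $\mathcal T$ with covariances $\kappa_j(X^\top X')$.

*Step 2. Interpolation and a maximum point.* Let $C'$ be a copy of $C$ and let $H\in\mathbb R^{N\times\ell}$ be standard Gaussian, with $C,C',H,g_1,\dots,g_m$ independent. For $s\in[0,1]$, $\ell\times\ell$ matrices $S\succeq0$ and $P$, and $p\in\mathbb R^m$, define

$$Y_s(X)=\sqrt s\,CX+\sqrt{1-s}\,C'X_0,\qquad F_P=\beta f+L^{-1}\langle P,D\rangle,$$

$$\mathcal E(X)=MF_P(Y_s(X))+\sqrt M\langle HS^{1/2},X\rangle+\sqrt M\sum_jp_jg_j(X),$$

$$\varphi=\frac1M\log\sum_{X\in\mathcal T}e^{\mathcal E(X)},\qquad \Phi(s,S,P,p)=\mathbb E\varphi.$$

Given the Gaussian variables, draw $X^1,X^2,\dots$ independently from $\mathcal T$ with probabilities proportional to $e^{\mathcal E(X)}$. Expectations below include these draws. Write $\Theta^{ij}=(X^i)^\top X^j$.

The definition of the width gives

$$\Phi(s,S,P,p)\le\Phi(s,0,P,p)+\omega\sqrt{\operatorname{tr}S}. \tag{3.1}$$

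By Jensen's inequality, the processes $g_j$ add at most $\|p\|^2/(4m)$ to $\Phi$. With $\mathbf 1=(1,\dots,1)$, it follows that

$$\Phi(s,0,P,p)\le\Phi(s,0,0,0)+\|P\|+\tfrac12+\tfrac12\|p-\mathbf 1\|^2. \tag{3.2}$$

Hence the continuous function

$$\Xi=\Phi-\mu s-\lambda\operatorname{tr}S-\|P\|^2-\|p-\mathbf 1\|^2$$

attains its maximum. Fix a maximizer $(s,S,P,p)$. We will prove that $s=0$.

Comparison with $S=0$ and (3.1) give $\operatorname{tr}S\le4\beta^2$. Stationarity in $P$ gives $\|P\|\le1/2$. Stationarity in $p_j$ and Gaussian integration by parts give

$$2(p_j-1)=p_j\big(\kappa_j(Q)-\mathbb E\kappa_j(\Theta^{12})\big).$$

The last factor lies in $[0,1]$, so $1\le p_j\le2$. Finally, put

$$\Sigma=Q-\tfrac12(\Theta^{12}+\Theta^{21})=\tfrac12(X^1-X^2)^\top(X^1-X^2)\succeq0.$$

By Lemma 2.3(4), the derivative of $\Phi$ with respect to $S$ in a direction $S'\succeq0$ is $\frac12\langle S',\mathbb E\Sigma\rangle$. Maximality therefore gives

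$$\mathbb E\Sigma\preceq2\lambda I. \tag{3.3}$$

*Step 3. Concentration at the maximizer.* Let $u$ be one coordinate of $(P,p)$. It enters $\mathcal E$ through a term $MuU(X)$, where $U(X)$ is either an entry of $L^{-1}D(Y_s(X))$ or $g_j(X)/\sqrt M$. Regard $\varphi$ and $\Phi$ as convex functions of this coordinate. Maximality gives

$$0\le\Phi(u+v)-\Phi(u)-v\Phi'(u)\le v^2,\qquad v\in\mathbb R. \tag{3.4}$$

Given the Gaussian variables, $U(X^1)$ has mean $\varphi'(u)$ and variance $\varphi''(u)/M$. By (3.4), the expected conditional variance is at most $2/M$.

For $|v|\le1$, the bounds on $S,P,p$ show that $\varphi(u+v)$ is an $O(M^{-1/2})$-Lipschitz function of standard Gaussian variables. Thus $\mathbb E|\varphi(u+v)-\Phi(u+v)|=O(M^{-1/2})$. The derivative $\varphi'(u)$ lies between the left and right difference quotients with increment $v\in(0,1]$. Together with (3.4), this gives

$$\mathbb E|\varphi'(u)-\Phi'(u)|\le v+O(M^{-1/2}/v).$$

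Taking $v=M^{-1/4}$, we obtain

$$\mathbb E|U(X^1)-\mathbb EU(X^1)|=O(M^{-1/4}). \tag{3.5}$$

*Step 4. The matrix $\Theta^{12}$ is nearly symmetric.* Let $\theta=\theta(X^1,\dots,X^n)$ take values in $[0,1]$, and let $U=g_j/\sqrt M$. Gaussian integration by parts gives

$$\mathbb E[\theta U(X^1)]=p_j\,\mathbb E\Big[\theta\Big(\sum_{i=1}^n\kappa_j(\Theta^{1i})-n\kappa_j(\Theta^{1,n+1})\Big)\Big].$$

Subtract $\mathbb E\theta\,\mathbb EU(X^1)$, and use (3.5), $\Theta^{11}=Q$, and $p_j\ge1$. For $\kappa=\kappa_j$, this yields the approximate Ghirlanda–Guerra identity

$$n\,\mathbb E[\theta\kappa(\Theta^{1,n+1})]=\mathbb E\theta\;\mathbb E\kappa(\Theta^{12})+\sum_{i=2}^n\mathbb E[\theta\kappa(\Theta^{1i})]+O(M^{-1/4}). \tag{3.6}$$

By linearity and Step 1, for $n<n_0$ and large $M$, the identity also holds for $\kappa=\vartheta_n$, with error at most $\zeta^{n_0}/n_0$.

Suppose that $\mathbb P(a(\Theta^{12})\ge2\zeta)\ge\zeta$. Then $\mathbb E\vartheta_n(\Theta^{12})\le1-\zeta$. Let $\theta_n$ be the indicator of the event that $a(\Theta^{ij})\ge\zeta_n$ for all $i<j\le n$, and put $\pi_n=\mathbb E\theta_n$. For $\theta=\theta_n$ and $\kappa=\vartheta_n$, the sum in (3.6) vanishes. A union bound and exchangeability give

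$$\pi_{n+1}\ge\pi_n-n\,\mathbb E[\theta_n\vartheta_n(\Theta^{1,n+1})]\ge\zeta\pi_n-\zeta^{n_0}/n_0.$$

Since $\pi_1=1$, we get $\pi_{n_0}\ge\zeta^{n_0-1}-\zeta^{n_0}>0$, which contradicts Lemma 2.5. Hence $\mathbb P(a(\Theta^{12})\ge2\zeta)<\zeta$. As $a\le2$, we conclude that

$$\mathbb E\,a(\Theta^{12})\le4\zeta. \tag{3.7}$$

*Step 5. Conclusion.* Put $G^i=\nabla F_P(Y_s(X^i))$ and $D^1=D(Y_s(X^1))$. Since $\|P\|\le1/2$, we have $\|\nabla F_P-\beta\nabla f\|\le1$. Consequently,

$$\|G^i\|\le\beta+1,\qquad (G^1)^\top G^1\preceq\beta^2D^1+3\beta I.$$

The covariance between corresponding rows of $Y_s(X)$ and $Y_s(X')$ has derivative $(X^\top X'-Q)/M$ in $s$, which vanishes when $X=X'$. Lemma 2.3(4) thus gives

$$\begin{aligned}2\partial_s\Phi&=\mathbb E\langle(G^1)^\top G^2,\,Q-\Theta^{12}\rangle\\ &\le\mathbb E\langle(G^1)^\top G^1,\Sigma\rangle+\tfrac12(\beta+1)^2\,\mathbb E\,a(\Theta^{12}).\end{aligned}$$

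For the inequality, we split $Q-\Theta^{12}$ into its symmetric part $\Sigma\succeq0$ and its antisymmetric part, and used the Cauchy–Schwarz inequality and exchangeability.

By (3.5) and (3.3),

$$\mathbb E\langle D^1,\Sigma\rangle=\langle\mathbb ED^1,\mathbb E\Sigma\rangle+O(M^{-1/4})\le2\lambda+O(M^{-1/4}).$$

Also $\mathbb E\operatorname{tr}\Sigma\le2\lambda\ell$. With (3.7), these bounds give

$$\partial_s\Phi\le\lambda\beta^2+3\beta\lambda\ell+1+O(M^{-1/4})<\mu$$

for large $M$. If $s>0$, maximality would require $\partial_s\Phi\ge\mu$. Hence $s=0$.

The processes $g_j$ are centered and independent of $C$, so $\Phi(1,0,0,\mathbf 1)\ge\beta\,\mathbb E\max_Xf(CX)$. By (3.1) and (3.2),

$$\beta\,\mathbb E\max_Xf(CX)-\mu\le\Xi(0,S,P,p)\le\Lambda+\beta\,\mathbb Ef(CX_0)+\frac{\omega^2}{4\lambda}+1.$$

Since $\omega^2/(4\lambda)=\beta\omega/2$, dividing by $\beta$ completes the proof. ∎

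**Theorem 3.2** (Gordon inequality for tuples) *Let $\ell\in\mathbb N$, $\eta>0$, and $M\ge M_0(\ell,\eta)$. For every $N$ and every compact subset $\mathcal T$ of the unit ball of $\mathbb R^{N\times\ell}$ with $w(\mathcal T)\le\sqrt M$,*

$$\mathbb E\max_{X\in\mathcal T}\mathsf b(CX,X)\le\frac{w(\mathcal T)}{\sqrt M}+\eta.$$

*Proof* *Step 1. The case $N=\Lambda M$ for a fixed integer $\Lambda$.* In this step $M_0$ may depend on $\Lambda$, and no bound on the width is needed.

Fix a small $\zeta>0$ and take a $\zeta$-net of $\mathcal T$ with at most $(3/\zeta)^{N\ell}$ points. Write each net point as $U(X^\top X)^{1/2}$, where $U$ has orthonormal columns. Replace the second factor by its nearest point in a fixed $\zeta$-net of the positive semidefinite $\ell\times\ell$ matrices of norm at most one. The resulting set is within Hausdorff distance $2\zeta$ of $\mathcal T$. It is a union of a bounded number of classes, each with a constant Gram matrix.

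This replacement changes the maximum by at most $2\zeta(\|C\|_{\rm op}+1)$ and the width by at most $2\zeta(\sqrt N+\sqrt\ell)$. Both changes contribute $O(\zeta\sqrt\Lambda)$ to the desired inequality.

Apply Proposition 3.1 to each class, with $f=\mathsf b(\cdot,X_0)$. Lemma 2.3(3), applied to $CU$, gives $\mathbb Ef(CX_0)=O(\sqrt{\ell/M})$. By Lemma 2.3(1), taking the maximum over the classes costs $O(M^{-1/2})$. It remains to choose $\zeta$ small and then $M$ large.

*Step 2. Arbitrary $N$.* Assume $\eta<1/2$. Let $N'=\Lambda M$. Take independent Gaussian matrices $C_1\in\mathbb R^{N'\times N}$ and $C_2\in\mathbb R^{M\times N'}$ with independent centered entries of variances $1/N'$ and $1/M$. Put $W=(C_2C_2^\top/\Lambda)^{1/2}$. Conditioning on $C_2$ shows that $W^{-1}C_2C_1$ has the law of $C$, so we take it to be $C$. Then

$$\mathsf b(CX,X)\le\|W-I\|_{\rm op}\|CX\|+\mathsf b(C_2C_1X,C_1X)+\mathsf b(C_1X,X). \tag{3.8}$$

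By Lemma 2.3(2), for each $z\in\mathbb R^\ell$,

$$\mathbb E\max_X\big|\|C_1Xz\|-\|Xz\|\big|\le c_0\|z\|\Lambda^{-1/2}.$$

By polarization, the Gram matrices of $C_1X$ and $X$ are therefore uniformly close, in probability, when $\Lambda$ is large. The same lemma gives $\mathbb E\max_X\|CX\|\le\ell(1+c_0)$. Moreover, $\|W-I\|_{\rm op}\le2\Lambda^{-1/2}$ with probability at least $1-2e^{-M/2}$. We can thus fix $\Lambda=\Lambda(\ell,\eta)$ so that, for large $M$, the first and third terms in (3.8) are at most $\eta$ for all $X$ on an event $\mathcal A$ of probability at least $1-\eta$.

If $H'\in\mathbb R^{N'\times\ell}$ is standard Gaussian, then $H'^\top C_1$ has the law of $(H'^\top H'/N')^{1/2}H^\top$, with $H$ independent of $H'$. Hence

$$\mathbb E\,w(C_1\mathcal T)\le\big(1+\sqrt{\ell/N'}\big)w(\mathcal T).$$

When the third term in (3.8) is at most $\eta$ for all $X$, the set $C_1\mathcal T$ lies in the ball of radius two. Conditionally on such a $C_1$, Step 1 applies to the middle term after rescaling. With $Z=\max_X\mathsf b(CX,X)$, we obtain for large $M$

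$$\mathbb E[Z\mathbf 1_{\mathcal A}]\le w(\mathcal T)/\sqrt M+4\eta.$$

Since $\operatorname{Var}Z\le1/M$, the left side is at least $(1-\eta)\mathbb EZ-M^{-1/2}$. As $w(\mathcal T)\le\sqrt M$ and $\eta$ is arbitrary, the theorem follows. ∎

**Corollary 3.3** *Assume (C1) and (C2), and fix $\ell$. There are $M_0,c>0$, depending only on $\ell,q,\eta$, such that for $M\ge M_0$ the following holds with probability at least $1-e^{-cM}$. For all $h_1,\dots,h_\ell\in K$, there is a linear isometry $V:\operatorname{span}\{h_i\}\to\mathbb R^M$ with*

$$\sum_{i=1}^\ell\|Ch_i-Vh_i\|^2\le q\sum_{i=1}^\ell\|h_i\|^2. \tag{3.9}$$

*In particular, $\|Ch\|\le2\|h\|$ on $K$.*

*Proof* Let $\mathcal T$ be the set of matrices of norm at most one whose columns lie in $K$. By Lemma 2.3(2),

$$w(\mathcal T)=\mathbb E\max_{u\in K,\ \|u\|=1}\|H^\top u\|\le\sqrt\ell+\sqrt\delta.$$

Theorem 3.2 and Lemma 2.3(1) give $\max_{\mathcal T}\mathsf b(CX,X)\le\sqrt q$ with the stated probability. Now use homogeneity and the observation after Definition 2.1. ∎

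### 3.2 The sharp rate of the FB algorithm

As in [6], the relevant quantity is

$$\varrho(\psi)=\max\{\langle u,v\rangle-\psi\langle Cu,Cv\rangle:\ u,v\in K,\ \|u\|=\|v\|=1\}.$$

We will compare it with the function

$$\begin{aligned}\Psi(\phi,\chi)&=\cos2\phi-\psi\big[(\cos\phi-\sqrt q\cos\chi)^2-(\sin\phi+\sqrt q\sin\chi)^2\big]\\&=(1-\psi)\cos2\phi+2\psi\sqrt q\cos(\chi-\phi)-\psi q\cos2\chi.\end{aligned} \tag{3.10}$$

**Lemma 3.4** *For $\psi>0$ and $0<q<1$, the maximum of $\Psi$ is $R(\psi,q)$. It is attained at a point with $0\le\phi\le\chi\le\pi/2$.*

*Proof* Fix $\chi-\phi$, put $z=\cos(\chi-\phi)$, and maximize over $\phi$. This gives

$$\max\Psi=\max_{0\le z\le1}\Big\{2\psi\sqrt q\,z+\sqrt{(1-\psi+\psi q)^2-4\psi q(1-\psi)z^2}\Big\}.$$

For $\psi<1$, the expression is concave, with stationary point $z_*=(1-\psi+\psi q)/(2\sqrt{q(1-\psi)})$ and value $2\sqrt q\,z_*$ there. If $z_*>1$ or $\psi\ge1$, the maximum is at $z=1$ and equals $2\psi\sqrt q+|1-\psi-\psi q|$. This is (1.4).

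Replacing the sines and cosines of $\phi,\chi$ by their absolute values does not decrease $\Psi$, so we may take $\phi,\chi\in[0,\pi/2]$. If $\psi\le1$ and $\phi>\chi$, exchanging the angles does not decrease $\Psi$. If $\psi>1$, the point $\phi=\chi=\pi/2$ is a maximizer. ∎

**Lemma 3.5** *Let $\varepsilon=0$ and $\varrho=\varrho(\psi)>0$.*

1. *If $\Omega=x+K$, or if $\Omega$ is a polytope and $\varrho\le1$, then (1.3) has an orbit with $t_0\ne x$ and $\|t_n-x\|=\varrho^n\|t_0-x\|$ for all $n$.*
2. *If $\Omega$ is a polytope and $\varrho>1$, then (1.3) has a nonconstant orbit of period two.*

*Proof* Let $(u,v)$ attain $\varrho$, and put $T=I-\psi C^\top C$. The vector $v$ maximizes $\langle Tu,\cdot\rangle$ over the unit vectors of $K$, so $P_KTu=\varrho v$. Likewise, $P_KTv=\varrho u$. A polytope coincides with $x+K$ near $x$. Hence $t_0=x+su$, with small $s>0$, proves (1).

For (2), let $\mathcal J(h,h')=\frac12\|h-h'\|^2+\psi\langle Ch,Ch'\rangle$. We have $\mathcal J(su,sv)=s^2(1-\varrho)<0$, whereas $\mathcal J(h,h)\ge0$. A minimizer $(h,h')$ over the compact set $(\Omega-x)^2$ therefore has $h\ne h'$. Minimality in each variable gives $h'=P_{\Omega-x}Th$ and $h=P_{\Omega-x}Th'$. ∎

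**Theorem 3.6** (Sharp rate)

1. *Assume (C1) and (C2). There are $M_0,c>0$, depending only on $q,\eta$, such that for $M\ge M_0$, with probability at least $1-e^{-cM}$, the iteration (1.3) satisfies*
$$\|t_{n+1}-x\|\le R(\psi,q)\|t_n-x\|+2\psi\|\varepsilon\|$$
*simultaneously for all $\psi>0$, $\varepsilon\in\mathbb R^M$, $t_0\in\Omega$, and $n\ge0$.*
2. *Let $\psi>0$, $0<q<1$, and $0<R'<R(\psi,q)$. For each large $M$, there is a closed convex cone $\Omega$, with $x=0$ and $\delta\le qM$, such that the following holds with probability tending to one. For $\varepsilon=0$, some orbit of (1.3) with $t_0\neq x$ satisfies $\|t_n-x\|\ge(R')^n\|t_0-x\|$ for all $n$.*

*Proof* (1) Work on the event of Corollary 3.3 with $\ell=2$. For unit vectors $u,v\in K$, write $Cu=Vu+e$ and $Cv=Vv+e'$, where $\|e\|^2+\|e'\|^2\le2q$. Choose $\phi,\chi\in[0,\pi/2]$ with

$$\|u+v\|=2\cos\phi,\qquad\|e+e'\|=2\sqrt q\cos\chi.$$

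The parallelogram law gives $\|u-v\|=2\sin\phi$ and $\|e-e'\|\le2\sqrt q\sin\chi$. Therefore,

$$\begin{aligned}\langle Cu,Cv\rangle&=\tfrac14\|C(u+v)\|^2-\tfrac14\|C(u-v)\|^2\\&\ge(\cos\phi-\sqrt q\cos\chi)^2-(\sin\phi+\sqrt q\sin\chi)^2.\end{aligned}$$

Since $\langle u,v\rangle=\cos2\phi$, Lemma 3.4 gives $\varrho(\psi)\le R(\psi,q)$.

Put $h_n=t_n-x\in K$. The projection inequality, tested at $x\in\Omega$, yields

$$\|h_{n+1}\|^2\le\langle h_n,h_{n+1}\rangle-\psi\langle Ch_n,Ch_{n+1}\rangle+\psi\langle\varepsilon,Ch_{n+1}\rangle.$$

The right side is at most $(R(\psi,q)\|h_n\|+2\psi\|\varepsilon\|)\|h_{n+1}\|$, which proves (1).

(2) By continuity of $R$ in $q$, it suffices to construct cones with $\delta\le qM+o(M)$. By Lemma 3.4, choose $0<\phi<\chi<\pi/2$ with $\Psi(\phi,\chi)>R'$. Set

$$\alpha=\frac{\sin\phi}{\sin\chi},\qquad\nu=\sqrt{1-\alpha^2},\qquad r=\frac{\alpha\cos\chi}{\cos\phi},\qquad d=\lfloor\alpha^2qM\rfloor.$$

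Note that $1-r^2=\nu^2/\cos^2\phi>0$. Let $e_0$ be the first coordinate vector of $\mathbb R^{d+1}$, and take

$$\Omega=K=\big\{(z,z')\in\mathbb R^{d+1}\times\mathbb R^{M^2}:\ \|z'\|\le\nu\sqrt{q/M}\,\langle z,e_0\rangle\big\}.$$

This is the product of $\mathbb R^d$ and a circular cone, and $\delta\le d+(1+\nu\sqrt{qM})^2=qM+o(M)$.

Split $C=[C_1,C_2]$ accordingly. Gaussian bidiagonalization [20], started at $e_0$, gives orthonormal systems $(e_j)$ and $(f_j)$ with

$$C_1e_0=a_0f_0,\qquad C_1e_j=a_jf_j+b_jf_{j-1}\quad(j\ge1).$$

Here $a_j,b_j\ge0$, and $Ma_j^2$ and $Mb_j^2$ are chi-squared with $M-j$ and $d+1-j$ degrees of freedom. For fixed $j$, we thus have $a_j\to1$ and $b_j\to\alpha\sqrt q$ in probability. Put

$$z_+=\nu\sum_{j=0}^J(-r)^je_j,\qquad z_-=\frac{\sin\phi}{\sqrt J}\sum_{j=J+2}^{2J+1}e_j.$$

These vectors are orthogonal, and so are their images under $C_1$. Letting $M\to\infty$ and then $J\to\infty$, we have $\|z_+\|\to\cos\phi$, $\|z_-\|=\sin\phi$, and

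$$\|C_1z_+\|\to(1-\alpha\sqrt q\,r)\cos\phi=\cos\phi-\alpha^2\sqrt q\cos\chi,$$

$$\|C_1z_-\|\to(1+\alpha\sqrt q)\sin\phi=\sin\phi+\alpha^2\sqrt q\sin\chi.$$

Let $\hat f_\pm=C_1z_\pm/\|C_1z_\pm\|$. By Lemma 2.3(3), all singular values of $C_2$ are $(1+o(1))\sqrt M$. Hence there are $z'_\pm$ with $\|z'_\pm\|\le\nu^2\sqrt{q/M}$ and

$$C_2z'_\pm=(1-o(1))\,\nu^2\sqrt q\,(-\cos\chi\,\hat f_+\pm\sin\chi\,\hat f_-).$$

The vectors $u_\pm=(z_+\pm z_-,z'_\pm)$ belong to $K$. Their norms tend to one, and $\langle u_+,u_-\rangle\to\cos2\phi$. Since $\alpha^2+\nu^2=1$,

$$\langle Cu_+,Cu_-\rangle\to(\cos\phi-\sqrt q\cos\chi)^2-(\sin\phi+\sqrt q\sin\chi)^2.$$

Fixing $J$ large, we get $\varrho(\psi)>R'$ with probability tending to one. Lemma 3.5(1) completes the proof. ∎

**Remark 3.7** For $q<1/2$, choose $\chi=\pi/4$ and $\phi\in(0,\pi/4)$ with $\sin2\phi=1-2q$. The bracket in (3.10) then vanishes, so $R(\psi,q)\ge2\sqrt{q(1-q)}$ for every $\psi$. By (1.4), equality holds at $\psi=(1-2q)/(1-q)$. Thus

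$$\min_{\psi>0}R(\psi,q)=2\sqrt{q(1-q)},\qquad 0<q<\tfrac12. \tag{3.11}$$

For $q\ge1/2$, we have $R(\psi,q)\ge\Psi(0,\pi/4)=1+\psi(\sqrt{2q}-1)\ge1$. Finally, $R(1,q)=2\sqrt q+q$, which is below one exactly when $1/q>3+2\sqrt2$.

### 3.3 Linear convergence of an inertial algorithm

> **Algorithm 3.1**
>
> **Initialization:** Given $q\in(0,1)$, set $\gamma=q$ and $\psi=2/(2-q)$. Choose $d_0=t_0\in\Omega$.
>
> **Step 1.** Compute $t_{n+1}=P_\Omega(t_n-\psi Ad_n)$.
>
> **Step 2.** Compute $d_{n+1}=(1-\gamma)t_{n+1}+\gamma d_n$, increase $n$ by one, and return to Step 1.

Like (1.3), the algorithm uses one projection and one evaluation of $A$ per iteration. Without the projection, it is the heavy ball recursion $t_{n+1}=t_n+\gamma(t_n-t_{n-1})-\psi(1-\gamma)At_n$. Its parameters require only an upper bound on $\delta/M$.

**Theorem 3.8** (Linear convergence) *Assume (C1) and (C2), and let $\sqrt{q(2-q)}<\bar\rho<1$. There are $M_0,c,c_1>0$, depending only on $q,\eta,\bar\rho$, such that for $M\ge M_0$, with probability at least $1-e^{-cM}$, Algorithm 3.1 satisfies*

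$$\|t_n-x\|\le c_1\big(\bar\rho^{\,n}\|t_0-x\|+\|\varepsilon\|\big)$$

*simultaneously for all $\varepsilon\in\mathbb R^M$, $t_0\in\Omega$, and $n\ge0$.*

*Proof* Put

$$\rho^2=q(2-q),\qquad\tau=\psi(1-q)=\frac{2(1-q)}{2-q},\qquad c_q=\frac{15}{q(1-q)}.$$

Choose $\ell$ with $2c_q\rho^{2\ell}\le\bar\rho^{\,2\ell}$, and work on the event of Corollary 3.3, with $M>\ell$. Define

$$h_n=t_n-x\in K,\qquad r_n=\frac{C(d_n-x)}{1-q},\qquad E_n=\big(\|h_n\|^2+\|r_n\|^2\big)^{1/2}.$$

Step 2 gives $r_{n+1}=Ch_{n+1}+qr_n$. The projection inequality in Step 1 gives

$$\|h_{n+1}\|^2\le\langle h_n,h_{n+1}\rangle-\tau\langle r_n,Ch_{n+1}\rangle+\psi\langle\varepsilon,Ch_{n+1}\rangle. \tag{3.12}$$

Since $\|Ch_{n+1}\|\le2\|h_{n+1}\|$, we get $\|h_{n+1}\|\le\|h_n\|+2\|r_n\|+4\|\varepsilon\|$, and hence

$$E_{n+1}\le12(E_n+\|\varepsilon\|). \tag{3.13}$$

Fix $m\ge0$. Apply (3.9) to the vectors $\rho^{-j}h_{m+j}$, $1\le j\le\ell$. Since $M>\ell$, the isometry $V$ extends to a span that also contains $h_m$. For $m\le n\le m+\ell$, put

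$$a_n=Vh_n,\qquad e_n=Ch_n-a_n,\qquad\Delta_n=\|e_n\|^2-q\|a_n\|^2.$$

Then (3.9) reads

$$\sum_{j=1}^\ell\rho^{-2j}\Delta_{m+j}\le0. \tag{3.14}$$

On this block, consider the energy

$$W_n=q\|a_n\|^2+2(1-q)\|r_n-a_n\|^2=(2-q)\|a_n-\tau r_n\|^2+q\tau\|r_n\|^2. \tag{3.15}$$

Let $m\le n<m+\ell$. Since $r_{n+1}-a_{n+1}=e_{n+1}+qr_n$, the first form in (3.15) gives

$$W_{n+1}=(3q-2q^2)\|a_{n+1}\|^2+2\rho^2\tau\langle r_n,e_{n+1}\rangle+\rho^2q\tau\|r_n\|^2+2(1-q)\Delta_{n+1}.$$

Because $V$ preserves inner products, (3.12) becomes

$$\tau\langle r_n,e_{n+1}\rangle\le\langle a_n-\tau r_n,a_{n+1}\rangle-\|a_{n+1}\|^2+\psi\langle\varepsilon,Ch_{n+1}\rangle.$$

Insert this bound. We have $3q-2q^2-2\rho^2=-q$ and $2\rho^2\psi=4q$, and

$$-q\|a_{n+1}\|^2+2\rho^2\langle a_n-\tau r_n,a_{n+1}\rangle\le\rho^2(2-q)\|a_n-\tau r_n\|^2.$$

The second form in (3.15) now yields

$$W_{n+1}\le\rho^2W_n+2(1-q)\Delta_{n+1}+4q\langle\varepsilon,Ch_{n+1}\rangle.$$

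Iterating over the block and using (3.14), we obtain

$$W_{m+\ell}\le\rho^{2\ell}W_m+8\|\varepsilon\|\sum_{j=1}^\ell E_{m+j}.$$

Whatever the isometry $V$ is, $\frac13q(1-q)E_n^2\le W_n\le5E_n^2$. By (3.13) and Young's inequality, there are $c_2,c_3$, depending only on $q$ and $\ell$, such that

$$E_{m+\ell}^2\le c_q\rho^{2\ell}E_m^2+c_2\|\varepsilon\|(E_m+\|\varepsilon\|)\le\bar\rho^{\,2\ell}E_m^2+c_3\|\varepsilon\|^2.$$

This inequality no longer involves $V$, so it can be iterated over $m=0,\ell,2\ell,\dots$. Use (3.13) for the intermediate indices, and note that $E_0\le3\|h_0\|/(1-q)$. The theorem follows. ∎

## 4 Application to compressed sensing

The cones in Theorem 3.6(2) were designed to be extremal. We now show that the advantage of inertia, and the factor two between the thresholds, already occur for the $\ell_1$-ball.

**Theorem 4.1** (Sparse signals) *Let $x$ be nonrandom with exactly $k\ge2$ nonzero entries, let $\Omega=\{t:\|t\|_1\le\|x\|_1\}$, and let $\varepsilon=0$. Suppose that*

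$$N/k\to\infty,\qquad\frac{2k\log(N/k)}M\to q\in(0,1).$$

*For each $\eta>0$, the following statements hold with probability tending to one.*

1. *Algorithm 3.1, run with a fixed parameter $q'>q$ close enough to $q$, converges $R$-linearly to $x$ from every $t_0\in\Omega$, with rate at most $\sqrt{q(2-q)}+\eta$.*
2. *If $q<1/2$, then (1.3) with $\psi=(1-2q)/(1-q)$ converges linearly to $x$ from every $t_0\in\Omega$, with rate at most $2\sqrt{q(1-q)}+\eta$.*
3. *For every $\psi>0$, some orbit of (1.3) satisfies $\liminf_n\|t_n-x\|^{1/n}\ge\min\{\sqrt{2q},1\}-\eta$.*
4. *If $q>1/2$, then for every $\psi\ge\eta$, the iteration (1.3) has a nonconstant orbit of period two.*

*Proof* Statements (1) and (2) follow from (1.2), Theorems 3.8 and 3.6(1), Remark 3.7, and continuity in $q$.

Let $S$ be the support of $x$. Then

$$K=\{h:\langle\operatorname{sgn}x,h\rangle+\|h_{S^c}\|_1\le0\}.$$

Put $e_0=-\operatorname{sgn}(x)/\sqrt k$, and fix a unit vector $e_1\perp e_0$ supported on $S$. Orthonormalize $Ce_0,Ce_1$ to obtain $f_0,f_1$. Then $\|Ce_i-f_i\|\to0$. Here and below, limits are in probability.

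Let $f$ be a unit vector that depends only on the columns of $C$ indexed by $S$. Put $m=\lceil k\log(N/k)\rceil$. Among the other columns, select the $m$ having the largest inner products with $f$. Let $z(f)$ equal $\sqrt k/m$ at the selected indices and zero elsewhere. Thus

$$\|z(f)\|_1=\sqrt k,\qquad\|z(f)\|^2=k/m\to0.$$

The mean of the $m$ largest among $N-k$ independent standard normal variables $g_i$ is $(1+o(1))b$, where $b=\sqrt{2\log(N/m)}$. Indeed, for fixed $\zeta\in(0,1)$, the number exceeding $(1-\zeta)b$ is binomial, and the ratio of its mean to $m$ tends to infinity. In the other direction, the mean in question is at most $b+m^{-1}\sum_i(g_i-b)_+$, and the last term has expectation at most one.

As $\log(N/m)\sim\log(N/k)$, it follows that $\langle Cz(f),f\rangle\to\sqrt q$. The components of the columns orthogonal to $f$ are independent of the selection. Their contribution to $Cz(f)$ has mean square at most $\|z(f)\|^2$. Hence $\|Cz(f)-\sqrt q\,f\|\to0$.

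For fixed $\phi\in[0,\pi/4]$, define

$$u_\pm=\cos\phi\,\Big(e_0+z\Big(\frac{-f_0\pm f_1}{\sqrt2}\Big)\Big)\pm\sin\phi\,e_1\in K.$$

Then $\|u_\pm\|\to1$, $\langle u_+,u_-\rangle\to\cos2\phi$, and

$$\langle Cu_+,Cu_-\rangle\to(\cos\phi+\sin\phi)\big((1-\sqrt{2q})\cos\phi-\sin\phi\big). \tag{4.1}$$

If $q\le1/2$, take $\tan\phi$ slightly larger than $1-\sqrt{2q}$. The limit in (4.1) is negative, and $\cos2\phi\ge1-\tan\phi$. Thus $\varrho(\psi)\ge\sqrt{2q}-\eta$ for all $\psi>0$ at once.

If $q>1/2$, take $\phi=0$. Then

$$\varrho(\psi)\ge1-o(1)+\psi\big(\sqrt{2q}-1-o(1)\big),$$

with errors independent of $\psi$. Lemma 3.5 now gives (3) and (4). ∎

In this regime, the threshold for the FB algorithm to have a global rate bounded away from one is therefore $M\sim4k\log(N/k)$. For Algorithm 3.1, $M\ge(2+\eta)k\log(N/k)$ suffices. Since $\sqrt{q(2-q)}<\min\{\sqrt{2q},1\}$, Algorithm 3.1 has a strictly better worst-start rate than the FB algorithm with any constant step, even a step chosen after seeing $C$.

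**Remark 4.2** (Orthonormal rows) Orthonormalize the rows of $C$, as in [3], and multiply by $\sqrt{N/M}$. Up to a left orthogonal factor, the result is $W^{-1}C$, where $W=(MCC^\top/N)^{1/2}$. By Lemma 2.3(3), $\|W-I\|_{\rm op}\le2\sqrt{M/N}$ with probability at least $1-2e^{-M/2}$. If $M/N$ is small enough in terms of $q$ and $\eta$, the margin in (C2) absorbs this error. Corollary 3.3 and Theorems 3.6(1) and 3.8 then hold for this matrix too. Theorems 3.6(2) and 4.1 also carry over, because $M/N\to0$ in both.

**Remark 4.3** (The second forward step) Consider the algorithm of [3] with constant $\psi>0$, $\gamma\in[0,1)$, and $\sigma\in(0,1]$. Let $CC^\top=I$, $M\ge2$, and $\varepsilon=0$. Let $\Omega$ be a line through $x$ with unit direction $u$, so that $\delta=1$. With $T=I-\psi C^\top C$, the errors satisfy

$$h_{n+1}=\big(I-\sigma(T-Tuu^\top T)\big)\big(h_n+\gamma(h_n-h_{n-1})\big).$$

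The symmetric matrix in this recursion has an eigenvalue $\lambda\ge1-\|Cu\|^2$. For $\psi<1$, test it on $u$. For $\psi\ge1$, test it on a vector in the row space of $C$ orthogonal to $u$.

The characteristic roots associated with $\lambda$ satisfy $(1-z_1)(1-z_2)=1-\lambda$, so one of them has modulus at least $1-\|Cu\|$. For random orthonormal rows, $\mathbb E\|Cu\|^2=M/N$. The worst-start rate is therefore at least $1-o(1)$ in probability as $M/N\to0$, whatever the constant parameters are.

## 5 Conclusions

For Gaussian measurements, we determined the asymptotic worst-case rate of the constant-step FB algorithm over all convex constraints of a given statistical dimension. A global rate independent of the ambient dimension can be guaranteed precisely when $M/\delta$ stays above two. One inertial term lowers this threshold to one, the threshold of recovery itself, and matches the best FB rate with half the measurements.

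Three limitations remain. The proof gives no explicit value of $M_0$. The rate of Algorithm 3.1 is an upper bound, and we do not claim that it is optimal among inertial methods. Orthonormal rows are covered only when $M/N$ is small.

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*. Inf. Inference **3**(2014), 224–294.

[2] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, *The convex geometry of linear inverse problems*. Found. Comput. Math. **12**(2012), 805–849.

[3] B. Tan and X. Qin, *Two relaxed inertial forward-backward-forward algorithms for solving monotone inclusions and an application to compressed sensing*. Canad. J. Math. (2025), doi:10.4153/S0008414X24000889.

[4] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*. Inverse Problems **18**(2002), 441–453.

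[5] A. Agarwal, S. Negahban and M. J. Wainwright, *Fast global convergence of gradient methods for high-dimensional statistical recovery*. Ann. Statist. **40**(2012), 2452–2482.

[6] S. Oymak, B. Recht and M. Soltanolkotabi, *Sharp time–data tradeoffs for linear inverse problems*. IEEE Trans. Inform. Theory **64**(2018), 4129–4158. Section numbers refer to arXiv:1507.04793.

[7] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*. USSR Comput. Math. Math. Phys. **4**(1964), no. 5, 1–17.

[8] D. L. Donoho, A. Maleki and A. Montanari, *Message-passing algorithms for compressed sensing*. Proc. Natl. Acad. Sci. USA **106**(2009), 18914–18919.

[9] A. Maleki and D. L. Donoho, *Optimally tuned iterative reconstruction algorithms for compressed sensing*. IEEE J. Sel. Top. Signal Process. **4**(2010), 330–341.

[10] R. Berthier, A. Montanari and P.-M. Nguyen, *State evolution for approximate message passing with non-separable functions*. Inf. Inference **9**(2020), 33–79.

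[11] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*. Lecture Notes in Math. **1317**, Springer, 1988, 84–106.

[12] D. Panchenko, The Sherrington–Kirkpatrick model, Springer, New York, 2013.

[13] D. Panchenko, *Free energy in the mixed p-spin models with vector spins*. Ann. Probab. **46**(2018), 865–896.

[14] J.-C. Mourrat, *Free energy upper bound for mean-field vector spin glasses*. Ann. Inst. Henri Poincaré Probab. Stat. **59**(2023), 1143–1182.

[15] A. Montanari and K. Zhou, *Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks*. arXiv:2206.06526.

[16] R. Bhatia, T. Jain and Y. Lim, *On the Bures–Wasserstein distance between positive definite matrices*. Expo. Math. **37**(2019), 165–191.

[17] R. Vershynin, High-dimensional probability, Cambridge University Press, Cambridge, 2018.

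[18] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*. In: Handbook of the geometry of Banach spaces, Vol. I, North-Holland, 2001, 317–366.

[19] H. Attouch and D. Azé, *Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method*. Ann. Inst. H. Poincaré Anal. Non Linéaire **10**(1993), 289–312.

[20] J. W. Silverstein, *The smallest eigenvalue of a large dimensional Wishart matrix*. Ann. Probab. **13**(1985), 1364–1368.
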